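# The Limits of Caching: Nearly Tight Black-Box Evaluation Bounds for Quantum Optimization at Moderate Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cached Recycled Variance-Reduced Gradient (CRVG) method of Nguyen, Mukherjee and Phan trains a variational quantum circuit by alternating large "anchor" batches of evaluations with a cheap inner loop. Treating smoothness parameters as constants, they bound its cost by $O(\max\{p/\epsilon^2,\sqrt p/\epsilon^3\})$ evaluations. We ask how far this can be improved for black-box circuits with $p$ independent Pauli rotations and an arbitrary observable of norm at most one.

For $p^{-1/2}\le\epsilon\le1$, we prove that reaching gradient norm $\epsilon$ takes $p^{1-o(1)}/\epsilon^2$ evaluations in the worst case, even when evaluations are exact. Randomized coordinate descent, which caches nothing, matches this bound up to the factor $p^{o(1)}$. For every fixed $\delta>0$, the bound persists if the optimizer receives $p^{1/2-\delta}/\epsilon$ free anchors, with up to $\exp(\log^3p)$ queries in total. In contrast, $O(\sqrt p/\epsilon)$ such anchors suffice with no inner loop. Thus, in this range, combining anchors with inner loops gives no polynomial worst-case advantage. For smaller inverse-polynomial $\epsilon$ we obtain the lower bound $p^{3/2-o(1)}/\epsilon$, which we do not show to be tight.

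## 1 Introduction

A Variational Quantum Algorithm (VQA) uses a classical optimizer to tune the angles $\theta\in\mathbb R^p$ of a circuit $U(\theta)$, with objective

$$f(\theta)=\langle0|U^\dagger(\theta)HU(\theta)|0\rangle. \tag{1}$$

Each value of $f$ requires a separate circuit configuration, so it is natural to store values and reuse them.

Nguyen, Mukherjee and Phan [1] build CRVG on this idea. Each of $S$ epochs opens with an anchor of $B+1$ circuits and continues with $m$ steps of three circuits each. Their analysis uses exact values of $f$ and counts the $S(B+1+3m)$ configurations. For the recursive variant they obtain $O(\max\{p/\epsilon^2,\sqrt p/\epsilon^3\})$, and they describe the first term as a floor.

That floor is the price of one particular mini-batch anchor, and it does not constrain other methods. With exact values, $2p$ circuits already give an error-free gradient. One could also cache Hessians or higher derivatives, and since $f$ is a trigonometric polynomial, every stored value carries information about the whole landscape. We show that, for $p^{-1/2}\le\epsilon\le1$, none of this lowers the worst-case exponent.

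**The Key Insight: One Anchor Buys One Stage.** Let $K=\sqrt p/\epsilon$. We construct a landscape with about $K$ stages that must be passed in order. The key to each stage is encoded in a product of random matrices, and extracting it takes about $\min\{K,p\}$ adaptive evaluations. A large anchor can extract one key. It learns almost nothing about the next, because the next matrices are visible only to queries that use the current key. The optimizer must therefore spend about $K$ anchors or about $K\min\{K,p\}$ single evaluations.

### 1.1 Contributions

The results are worst-case black-box bounds for $\|H\|\le1$ and large $p$.

1. **Evaluation complexity.** For $p^{-1/2}\le\epsilon\le1$, the number of exact evaluations needed is $p/\epsilon^2$, up to a factor $p^{o(1)}$. The lower bound covers all adaptive randomized algorithms, and it accepts saddle points and maxima as solutions.
2. **The value of anchors.** In the same range, and for at most $\exp(\log^3p)$ queries in total, we determine up to $p^{o(1)}$ which budgets of $S$ anchors and $N$ inner evaluations suffice. One needs $S\gtrsim\sqrt p/\epsilon$ or $N\gtrsim p/\epsilon^2$, and either is enough alone.
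3. **A stronger oracle and a simple ansatz.** The lower bound holds when a query may be any linear functional of $f$. The hard ansatz is known to the optimizer and consists of a fixed state followed by one layer of $Z$ rotations. Only the observable, which is nonlocal, is hidden.

The lower bound is the new result. The two matching upper bounds use standard arguments.

### 1.2 Related Work

**Lower Bounds for Variational Circuits.** Harrow and Napp [2] bound the number of noisy measurements needed near an optimum. Dolzhkov, Ghandchi and Theis [3] prove hardness for sample queries on a family whose members are identified by one exact evaluation. These bounds depend on shot noise. We know of no published bound for exact evaluations of (1) in which dimension and accuracy multiply.

**Classical Stationary-Point Bounds.** Carmon et al. [4] introduced the chains with two-sided monotone gates that our locks adapt. The closest result to ours is that of Xia and Yuan [5]. They prove that general smooth functions require $\Omega(p/\epsilon^2)$ exact values when $p\gtrsim\epsilon^{-2}\log(1/\epsilon)$, and they also separate a chain from a workspace. Their gates vanish on open sets, which a nonzero trigonometric polynomial cannot do. We obtain essentially the same rate within a finite-dimensional class of analytic periodic functions, while allowing free anchors and arbitrary linear queries. Regularity can change such rates: under dimension-free higher-order smoothness, the gradient complexity falls from $\epsilon^{-2}$ to about $\epsilon^{-5/3}$ [6].

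**Hiding Information from Exact Queries.** Zhang et al. [6] conceal a hard instance with a static Gaussian perturbation and charge divergence only to new query directions. Appendix D uses this kind of comparison. Our matrix puzzle is inspired by $k$-fold Forrelation [7, 8]. Those bounds concern bit queries, so we give a separate proof for real linear measurements.

**Upper Bounds.** Randomized coordinate descent [9] has been applied to circuits in [10], and [11] gives a related exact coordinate method. Minimizing high-order local models is the approach of [12].

## 2 Problem Setup and Background

### 2.1 Optimization Problem

Let $\mathcal F_p$ be the set of objectives (1) with $\|H\|\le1$ and

$$U(\theta)=\prod_{j=1}^pW_je^{-i\theta_jP_j/2},$$

where the $W_j$ are fixed unitaries and the $P_j$ are Pauli strings. This is the model of [1], normalized. As there, the goal is an output $\hat\theta$ with $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon^2$.

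Every objective lies in the space $\mathcal T_p$ of real trigonometric polynomials of degree at most one in each variable. On this space the parameter-shift rule [13] holds:

$$\partial_jf(\theta)=\tfrac12\left[f(\theta+\tfrac\pi2\mathbf e_j)-f(\theta-\tfrac\pi2\mathbf e_j)\right]. \tag{2}$$

Iterating it shows that every partial derivative, of every order, is bounded by $\|H\|$.

### 2.2 Anchors and Inner Queries

A *query* is a linear functional on $\mathcal T_p$, and its answer is the exact value of that functional at $f$. Examples are an evaluation $f(\theta)$, a directional derivative of any order, and a weighted sum of evaluations.

An *anchor* is a batch of queries, all chosen before any of them is answered. An *inner query* is a single query. An **$(S,N)$-algorithm** uses at most $S$ anchors and $N$ inner queries, whatever answers it receives. It may interleave them adaptively, randomize, remember everything, and output any point. A CRVG run is an $(S,3Sm)$-algorithm.

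### 2.3 Two Baselines

**Proposition 1 (Baselines).** *Let $0<\epsilon\le1$ and $K=\sqrt p/\epsilon$. On $\mathcal F_p$, the goal can be met using only point evaluations, in either of two ways:*

- *(a) with no anchors and $2\lceil4p/\epsilon^2\rceil$ inner queries;*
- *(b) with no inner queries and at most $8K+1$ anchors, each of size $(2p+1)^{O(\log 2K)}$.*

**Proof.** See Appendix A.

## 3 The Hard Instance

The instance has three components. *Locks* force the stages to be passed in order. *Puzzles* make each stage expensive. A *mask* hides the small leaks that analyticity makes unavoidable.

### 3.1 Parameters and Features

Fix $\delta\in(0,1)$ and $\Lambda\ge1$, and let $p^{-\Lambda}\le\epsilon\le1$. Constants $c,C>0$ may depend on $\delta$ and $\Lambda$. Asymptotic notation refers to $p\to\infty$ and is uniform in $\epsilon$. Set

$$\gamma=\delta/4,\qquad r=\lceil1/\gamma\rceil,\qquad k=\lceil\log^4p\rceil,\qquad h=\lfloor\gamma\log_2p\rfloor.$$

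Let $d$ be the largest integer with $2^{hd}\le Kp^{-\gamma}$, so that $1\le d\le C$. Put

$$D=hd,\qquad T=2^D-1,\qquad R=d(2^h-1),\qquad \alpha^2=\frac{p^{3\gamma/4}}K,\qquad\beta=\frac{\lambda^{r+1}\alpha^2}k.$$

Here $\lambda\in(0,1)$ is a small constant, fixed in Lemma 7. Note that $T+1\ge Kp^{-2\gamma}$ and $D=O(\log p)$.

The landscape depends on $\theta$ through linear *features* of disjoint blocks of parameters.

- **Puzzle features.** Take $4r$ blocks of length $\ell_1$, a power of two in $(p/16r,\,p/8r]$. Let $w=\min\{\lfloor K\rfloor,\ell_1-1\}$. Take $w$ nonconstant rows of the Sylvester–Hadamard matrix and replace $-1$ by $0$, obtaining $\mathbf s_1,\dots,\mathbf s_w$. Each block supplies the $w$ features $\mathbf s_j\cdot\theta_{\rm block}$. Pairing the blocks gives $y_1,\dots,y_r,y'_1,\dots,y'_r\in(\mathbb R^2)^w$.
- **Lock features.** Take $2kR$ blocks of length $\ell_2=\lfloor p/(6kR)\rfloor$. Each supplies one feature, the sum of its parameters. Arrange these in $R$ *registers*, each with $k$ *cells* $z_{\rho,j}\in\mathbb R^2$.

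The remaining parameters are idle. Since $\mathbf s_i\cdot\mathbf s_j=\ell_1(1+\delta_{ij})/4$, every smooth function $F(y,z)$ satisfies

$$\|\nabla_\theta F\|^2\ge\tfrac{\ell_1}4\|\nabla_yF\|^2+\ell_2\|\nabla_zF\|^2. \tag{3}$$

### 3.2 Component 1: The Locks

For a cell with value $(u,u')$, define

$$(e_1,e_2,e_3,e_4)=\big(\sin u,\ \sin u',\ -\sin(u+u'),\ \cos(u-u')\big).$$

*Reading* the cell gives the outcome $(\iota,\pm)$, for $\iota\in[4]$, with probability $\frac18(1\pm e_\iota/2)$. The vector $\hat e=\pm8\mathbf e_\iota$ then has mean $e$. Let $\omega$ collect independent readings of all cells.

A *symbol* is a vector $\kappa=(b_1,b_2,b_1b_2,b_1b_2)$ with $b_1,b_2\in\{\pm1\}$. Put

$$\phi_\kappa=\sum_{\iota\le3}\kappa_\iota e_\iota,\qquad\chi_\kappa=\kappa_4e_4.$$

For the all-ones symbol, $\phi_\kappa$ is the classical function on the torus with three critical points. They satisfy $\cos u=\cos u'=\cos(u+u')$, which forces $u=u'$ modulo $2\pi$, so $\chi_\kappa=1$ there. The other symbols give translates. By compactness there is an absolute constant $\eta\in(0,1]$ such that

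$$\chi_\kappa\le\tfrac12\ \Longrightarrow\ \|\nabla\phi_\kappa\|\ge\eta. \tag{4}$$

Set $\psi^\pm_\kappa=(\phi_\kappa\pm\frac\eta3\chi_\kappa)/40$, $\tau=\eta/480$ and $J=\lfloor e^{\tau^2k/2}\rfloor$. A *codebook* assigns symbols $\kappa_1(a),\dots,\kappa_k(a)$ to each *key* $a\in[J]$. We use the codebook supplied by Lemma 2(a).

A *lock* with key $a$ on register $\rho$ works as follows. Given $\omega$, draw independent signs $Y_j^\pm$ whose means are $\psi^\pm_{\kappa_j(a)}$ with $e$ replaced by $\hat e_{\rho,j}$. Define

$$G^+=\mathbb 1\Big[\sum_jY_j^+\ge\tau k\Big],\qquad G^-=\mathbb 1\Big[\sum_jY_j^-\le-\tau k\Big],$$

$$G=\max\{G^+,G^-\},\qquad\Gamma=G^+-G^-.$$

The lock is *open* if $G=1$. Write $g_{\rho,a}(\omega)=\mathbb E[G\mid\omega]$ and $\bar g_{\rho,a}(\omega)=\mathbb E[\Gamma\mid\omega]$, so that $|\bar g_{\rho,a}|\le g_{\rho,a}$.

**The Tree.** Take a complete binary tree of depth $D$. Number its internal nodes $1,\dots,T$ in in-order and its leaves $0,\dots,T$ from left to right. The path to leaf $t$ turns right at node $t$ if $t\ge1$, and left at node $t+1$ if $t<T$.

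Divide the internal nodes into $d$ *tiers* of $h$ consecutive depths, numbered from the root. Each tier is a union of subtrees with $2^h-1$ nodes. Give each tier its own $2^h-1$ registers, one for each position in a subtree. Let $\rho(v)$ be the register of node $v$.

Each node $v$ carries a lock $(G_v,\Gamma_v)$ on register $\rho(v)$, with an independent uniform key $a_v$ and its own signs. A walk starts at the root and turns right exactly at open locks. Let $\mathsf t$ be the leaf it reaches. Its *bonus* is

$$\mathcal B=\sum_vL_v\Gamma_v,\qquad L_v=k^4(k^42^h)^{d-l}\ \text{ for $v$ in tier }l.$$

The sum runs over all nodes of the $d$ subtrees that the walk meets. These nodes have distinct registers.

### 3.3 Component 2: The Puzzles

A *puzzle encoding the key $a$* is a tuple of $w\times w$ matrices. Let $M_i,M_i'$ for $i\in[r]$, and $E^0_{j\iota}$ for $j\in[k]$ and $\iota\in[3]$, have independent $\mathcal N(0,1/w)$ entries. Put

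$$x_0=x_0'=\mathbf 1,\qquad x_i=M_ix_{i-1},\qquad x_i'=M_i'x_{i-1}',\qquad E_{j\iota}=E^0_{j\iota}+\frac{\kappa_{j\iota}(a)}w\,x_r'x_r^\top.$$

The puzzle is $\mathbf M=(M_i,M_i',E_{j\iota})$. It is *good* if, for all indices,

$$\|M_i\|,\|M_i'\|\le3,\quad\|E_{j\iota}\|\le5,\quad\|x_i\|_\infty,\|x_i'\|_\infty\le\log p,\quad\Big|\tfrac1wx_r'^\top E_{j\iota}x_r-\kappa_{j\iota}(a)\Big|\le\tfrac1{\log p}.$$

Each leaf $t<T$ receives a puzzle $\mathbf M_t$ encoding $a_{t+1}$, drawn with fresh Gaussians. Set $\mathbf M_T=0$.

To place the puzzles in the landscape, we use three functions on $\mathbb R^2$:

$$V=\cos u+\cos u'+\tfrac12\sin u\sin u',\qquad\xi=\sin u\cos u',\qquad\zeta=2\cos u\sin u'-\tfrac14\sin u.$$

They act as a relay: for small $b$, every critical point of $V+b\xi$ has $\zeta\approx b$, whatever its index. Apply them entrywise to $y_i$ to get vectors $V_i,\xi_i,\zeta_i\in\mathbb R^w$, and likewise to $y_i'$. With $\zeta_0=\zeta_0'=\alpha\mathbf 1$, define

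$$\mathcal W=\sum_{i=1}^r\frac{\lambda^i}w\mathbf 1^\top(V_i+V_i'),\qquad\mathcal L_t=\sum_{i=1}^r\frac{\lambda^i}w\big(\xi_i^\top M_{t,i}\zeta_{i-1}+\xi_i'^\top M'_{t,i}\zeta'_{i-1}\big),$$

$$\mathcal R_{t,j\iota}=\frac{\zeta_r'^\top E_{t,j\iota}\zeta_r}{\alpha^2w},\qquad\mathcal G_t=\sum_{j\le k}\sum_{\iota\le3}\mathcal R_{t,j\iota}\,\hat e_{\rho(t+1),j,\iota},\qquad\mathcal G_T=0.$$

The unmasked landscape is

$$F(y,z)=\mathcal W+\mathbb E\big[\mathcal L_{\mathsf t}+\beta(\mathcal G_{\mathsf t}+\mathcal B)\big]. \tag{5}$$

The expectation is over $\omega$ and the signs, with keys and puzzles fixed. When $y$ is nearly stationary, the readouts $\mathcal R_{t,j\iota}$ of the current leaf spell out the next key. The term $\mathcal G_t$ then keeps the gradient large until the next lock opens.

### 3.4 Component 3: The Mask

List the $O(r)$ pairs of vectors $(U_\nu,U_\nu')$ that occur in (5). They are $(V_i,\mathbf 1)$, $(\xi_1,\mathbf 1)$, and $(\xi_i,\zeta_{i-1})$ for $i\ge2$, their primed copies, $(\zeta_r',\zeta_r)$, and $(\mathbf 1,\mathbf 1)$. For a tuple $\mathbf A=(A_\nu)$ of real $w\times w$ matrices, put

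$$\Phi(\mathbf A;y)=\frac1w\sum_\nu U_\nu^\top A_\nu U_\nu',\qquad\|\mathbf A\|=\max_\nu\|A_\nu\|.$$

A *monomial* $\mathfrak m$ is a formal product of at most $D$ factors $g_{\rho,a}$ or $\bar g_{\rho,a}$ with distinct registers $\rho$, optionally multiplied by any one coordinate $\hat e_{\rho',j,\iota}$. A *table* $X$ assigns a tuple $X_{\mathfrak m}$ to every monomial. Tables form a Euclidean space under the entrywise inner product. Each table defines a function

$$F_X=\mathbb E_\omega\,\Phi\Big(\sum_{\mathfrak m}\mathfrak m(\omega)X_{\mathfrak m};\,y\Big),$$

which is linear in $X$.

Let $Z_0,\dots,Z_T$ be independent standard Gaussian tables, and let $\sigma=\exp(-\log^3p)$. With $C_*$ from Lemma 1, the hard instance is

$$f=\frac{F+\sigma F_{Z_0+\dots+Z_T}}{41\,C_*}. \tag{6}$$

The mask is drawn once and is part of $f$. All queries are answered exactly.

## 4 Lower-Bound Analysis

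### 4.1 Assumptions

**Assumption 1 (Polynomial Accuracy).** $p^{-\Lambda}\le\epsilon\le1$ for a fixed $\Lambda$.

**Assumption 2 (Total Size).** The algorithm makes at most $Q=\exp(\log^3p)$ queries in all, including those inside anchors.

*Justification.* Some limit is necessary, since one anchor of $3^p$ evaluations determines $f$. For large $p$ and under Assumption 1, this limit admits every polynomial-cost method and both baselines of Proposition 1.

### 4.2 Properties of the Landscape

**Lemma 1 (Realizability).** *There are a constant $C_*$ and an ansatz, consisting of a fixed state followed by one layer of single-qubit $Z$ rotations, with the following property. For every map $\omega\mapsto\mathbf A(\omega)$, the function $\mathbb E_\omega\Phi(\mathbf A(\omega);y)$ has the form (1) with $\|H\|\le C_*\max_\omega\|\mathbf A(\omega)\|$.*

**Proof.** See Appendix B.1.

**Lemma 2 (Locks).**

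- *(a) Some codebook satisfies $\sum_ag_{\rho,a}(\omega)\le3k$ for all $\rho$ and $\omega$.*
- *(b) Suppose a lock with key $a$ is open with probability $q<1-1/J$. Then there are a cell $j$ of its register and a unit directional derivative $\partial$ in that cell such that*

$$\partial\phi_{\kappa_j(a)}\ge\eta,\qquad\partial\,\mathbb E\Gamma\ge\frac ck\min\{q,1-q\}.$$

**Proof.** See Appendix B.2.

**Lemma 3 (Typical Instances).** *With probability $1-o(1)$, the puzzles $\mathbf M_0,\dots,\mathbf M_{T-1}$ are good, $f\in\mathcal F_p$, and $\|\nabla_\theta F\|\le41C_*\|\nabla f\|+\epsilon$ everywhere.*

**Proof.** See Appendix B.3.

**Lemma 4 (Location of Stationary Points).** *Suppose the puzzles are good and $p$ is large. At every $\theta$ with $\|\nabla_\theta F\|\le(82C_*+1)\epsilon$, lock $T$ is open with probability greater than $1/2$.*

**Proof.** See Appendix C.

### 4.3 The Cost of One Stage

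**Lemma 5 (Puzzle Hardness).** *Let $a$ be uniform in $[J]$, let $\mathbf M$ encode $a$, and set $n=\lfloor w^{1-1/r}/2\rfloor$. Suppose a procedure makes $n$ adaptive exact linear measurements of $\mathbf M$ and lists at most $\sqrt J$ keys. For large $p$, the list contains $a$ with probability at most $e^{-ck}$.*

**Proof.** See Appendix B.4.

### 4.4 The Main Lower Bound

**Theorem 1 (Anchors or Inner Queries).** *Fix $\delta\in(0,1)$. Under Assumption 1 and for all large $p$, there is a distribution on $\mathcal F_p$ with the following property. Every $(S,N)$-algorithm satisfying Assumption 2 and*

$$S\le p^{-\delta}\,\frac{\sqrt p}\epsilon,\qquad N\le p^{-\delta}\min\Big\{\frac p{\epsilon^2},\frac{p^{3/2}}\epsilon\Big\}$$

*outputs a point with $\|\nabla f(\hat\theta)\|\le2\epsilon$ with probability $o(1)$. All instances share the ansatz of Lemma 1.*

**Proof.** See Appendix D.

By Markov's inequality, an algorithm that meets the goal of Section 2.1 has $\|\nabla f(\hat\theta)\|\le2\epsilon$ with probability at least $3/4$. Theorem 1 and Proposition 1 therefore give the following.

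**Corollary 1.** *Consider algorithms that meet the goal on all of $\mathcal F_p$.*

- *(a) For $p^{-1/2}\le\epsilon\le1$, the optimal number of exact evaluations lies between $p^{1-o(1)}/\epsilon^2$ and $O(p/\epsilon^2)$.*
- *(b) In that range, under Assumption 2, one needs $S\ge p^{1/2-o(1)}/\epsilon$ or $N\ge p^{1-o(1)}/\epsilon^2$. Either $S=O(\sqrt p/\epsilon)$ or $N=O(p/\epsilon^2)$ suffices alone.*
- *(c) Under Assumptions 1 and 2, the optimal number of rounds of parallel queries lies between $p^{1/2-o(1)}/\epsilon$ and $O(\sqrt p/\epsilon)$.*

### 4.5 Complexity Comparison

**Table 1.** Numbers of exact evaluations under Assumption 1. The CRVG row treats the smoothness parameters as constants, as in [1]. The other rows hide no such parameters.

| | $p^{-1/2}\le\epsilon\le1$ | $\epsilon<p^{-1/2}$ |
|---|---|---|
| Recursive CRVG, as stated in [1] | $O(p/\epsilon^2)$ | $O(\sqrt p/\epsilon^3)$ |
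| Coordinate descent | $O(p/\epsilon^2)$ | $O(p/\epsilon^2)$ |
| **Lower bound (Theorem 1)** | $p^{1-o(1)}/\epsilon^2$ | $p^{3/2-o(1)}/\epsilon$ |

**The Two Terms of the CRVG Bound.** The terms cross at $\epsilon=p^{-1/2}$. Where the first dominates, no algorithm improves on it by a polynomial factor. Where the second dominates, coordinate descent removes it.

**Cheaper Anchors.** Let $p^{-1/2}\le\epsilon\le1$, and suppose anchors of polynomial size were free. A method with $S$ epochs of $m$ constant-cost steps would still need $S\ge p^{1/2-o(1)}/\epsilon$ or $Sm\ge p^{1-o(1)}/\epsilon^2$. This holds for every estimator and every caching rule.

### 4.6 Scope and Relation to Barren Plateaus

The hardness does not come from exponentially small gradients. With high probability the gradient at the output has norm above $2\epsilon$, which is inverse polynomial.

The theorem is asymptotic and uses a nonlocal observable. It does not cover local Hamiltonians, or optimizers that see a description of $H$ or the individual measured bitstrings. The factor $p^{o(1)}$ also leaves room for constant savings, such as the 25% obtained in [1].

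## 5 Conclusion

For $p^{-1/2}\le\epsilon\le1$, the term $p/\epsilon^2$ in the CRVG bound is the worst-case black-box cost of the problem, up to $p^{o(1)}$. Anchors of the sizes we allow leave this exponent unchanged until there are nearly enough of them to solve the problem unaided. For $\epsilon<p^{-1/2}$, a gap remains between our lower bound and the baselines. It is also open whether the lower bound holds for local observables.

# Appendix

## A Derivation of the Baseline Complexities

### A.1 Inner Queries Only

Choose $j$ uniformly, compute $\partial_jf$ from (2), and subtract it from $\theta_j$. Since $|\partial_j^2f|\le1$, the objective falls by at least $(\partial_jf)^2/2$. Averaged over $j$, this is $\|\nabla f\|^2/(2p)$. The total decrease is at most $2$. A uniformly chosen iterate among the first $\lceil4p/\epsilon^2\rceil$ therefore meets the goal. ∎

### A.2 Anchors Only

Let $q$ be the least integer with $q!\ge4K$. By (2), the values of $f$ at $\theta+\frac\pi2x$, for $x\in\mathbb Z^p$ with $\|x\|_1\le q$, determine the degree-$q$ Taylor polynomial $P(\Delta)$ of $f$ at $\theta$. These values form one anchor of size at most $(2p+1)^q$.

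On the ball $\|\Delta\|\le p^{-1/2}$ we have $\|\Delta\|_1\le1$. Taylor's theorem gives

$$|f(\theta+\Delta)-P(\Delta)|\le\frac1{4K},\qquad\|\nabla f(\theta+\Delta)-\nabla P(\Delta)\|\le\frac{\sqrt p}{q!}\le\frac\epsilon4.$$

Minimize $P(\Delta)+\frac\epsilon2\|\Delta\|$ over the ball. An interior minimizer has $\|\nabla P\|\le\epsilon/2$, and we output $\theta+\Delta$. A boundary minimizer lowers $f$ by at least $\frac1{2K}-\frac1{4K}$, and we move there. The second case occurs at most $8K$ times. ∎

## B Technical Proofs

### B.1 Proof of Lemma 1

Give each parameter its own qubit. Up to a global phase, the layer $\prod_je^{-i\theta_jZ_j/2}$ multiplies the basis state $|\mathbf b\rangle$ by $e^{i\mathbf b\cdot\theta}$. To fit the form of Section 2.1, apply an idle rotation first and let the next fixed unitary prepare the state.

**Step 1: Reading the Cells.** Prepare each lock block in a GHZ state. After the rotations, a block with feature $u$ is the logical qubit $(|0\rangle+e^{iu}|1\rangle)/\sqrt2$. On the two logical qubits of a cell, the observables

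$$O_1=Y\otimes I,\quad O_2=I\otimes Y,\quad O_3=-(Y\otimes X+X\otimes Y),\quad O_4=X\otimes X+Y\otimes Y$$

have means $e_1,\dots,e_4$ and norms at most $2$. So the operators $\frac18(I\pm O_\iota/2)$ form a POVM that reads the cell. Let $\{\Omega_\omega\}$ be the product POVM over all cells.

**Step 2: One Fourier Term.** The vectors $U_\nu$ and $U_\nu'$ depend on disjoint sets of blocks and have degree at most one in each feature. Hence $\Phi(\mathbf A;y)$ is a sum of $O(r)$ terms

$$\frac1w\operatorname{Re}\sum_{j,j'}\varsigma\,(A_\nu)_{jj'}\,e^{i\mathbf n_{jj'}\cdot\theta},$$

where $\varsigma$ is a bounded complex constant. Within a term, the restriction of $\mathbf n_{jj'}$ to each block has one of the five forms $\mathbf s_j,-\mathbf s_j,\mathbf s_{j'},-\mathbf s_{j'},\mathbf 0$. Define bit strings $(\mathbf b_j,\mathbf b'_{j'})$ on that block to be, respectively,

$$(\mathbf 1-\mathbf s_j,\mathbf 1),\quad(\mathbf s_j,\mathbf 0),\quad(\mathbf 0,\mathbf s_{j'}),\quad(\mathbf 1,\mathbf 1-\mathbf s_{j'}),\quad(\mathbf 0,\mathbf 0).$$

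Then $\mathbf b'_{j'}-\mathbf b_j=\mathbf n_{jj'}$. Using ancillas, take the state and observable

$$\frac1{\sqrt{2w}}\sum_j\big(|\mathbf b_j,0,j\rangle+|\mathbf b_j',1,j\rangle\big),\qquad\sum_{j,j'}\varsigma(A_\nu)_{jj'}|\mathbf b_j,0,j\rangle\langle\mathbf b'_{j'},1,j'|+\text{h.c.}$$

After the rotations, the expectation is the required term. The observable has norm $|\varsigma|\|A_\nu\|$, and the state does not depend on $\mathbf A$.

**Step 3: Assembly.** Superpose these states uniformly, with a flag that identifies the term. Take the direct sum of their observables, multiplied by the number of terms. This gives an observable $H(\mathbf A)$ with mean $\Phi(\mathbf A;y)$ and norm at most $C_*\|\mathbf A\|$.

Finally, let $H=\sum_\omega\Omega_\omega\otimes H(\mathbf A(\omega))$. Its mean is $\mathbb E_\omega\Phi(\mathbf A(\omega);y)$. The norm bound follows because the $\Omega_\omega$ are positive and sum to $I$. ∎

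### B.2 Proof of Lemma 2

**(a)** Choose all symbols independently and uniformly, and fix the readings of one register. Symbols have mean zero. So, after averaging over a codeword, the $Y_j^+$ are independent uniform signs, and so are the $Y_j^-$. Hoeffding's inequality gives $\mathbb Eg_{\rho,a}\le2/J$.

The variables $g_{\rho,a}\in[0,1]$ are independent over $a$, so $\mathbb E\exp(\sum_ag_{\rho,a})\le e^4$. A register has $8^k$ possible readings. The codebook therefore fails with probability at most $8^ke^{4-3k}<1$.

**(b)** Suppose every cell has $\chi_{\kappa_j(a)}>1/2$. Then the average of $\psi^+-\psi^-$ over the cells exceeds $\eta/120=4\tau$. So the average of $\psi^+$ is at least $2\tau$, or that of $\psi^-$ is at most $-2\tau$. Hoeffding's inequality gives $q\ge1-1/J$, a contradiction.

Take a cell $j$ with $\chi_{\kappa_j(a)}\le1/2$, and let $\partial$ point along $\nabla\phi_{\kappa_j(a)}$. By (4), $\partial\phi_{\kappa_j(a)}\ge\eta$. Since $\|\nabla\chi\|\le\sqrt2$, both $\partial\psi^+$ and $\partial\psi^-$ are at least $\eta/80$. Let $I_j^\pm$ be the probability that $Y_j^\pm$ is pivotal for $G^\pm$. Then

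$$\partial\,\mathbb E\Gamma=\tfrac12\big(I_j^+\partial\psi^++I_j^-\partial\psi^-\big).$$

Each sign equals $1$ with probability in $[1/3,2/3]$. For $i\ne j$, both $I_i^+$ and $I_j^+$ are averages, with weights in that interval, of the same two point probabilities of $\sum_{l\ne i,j}Y_l^+$. Thus $I_i^+\le2I_j^+$. The Efron–Stein inequality gives $\operatorname{Var}G^+\le\frac14\sum_iI_i^+\le\frac k2I_j^+$. The same holds for $G^-$.

It remains to show that $\operatorname{Var}G^++\operatorname{Var}G^-\ge\frac12\min\{q,1-q\}$. If both means are at most $1/2$, use $q\le\mathbb EG^++\mathbb EG^-$. Otherwise use $1-q\le1-\max\{\mathbb EG^+,\mathbb EG^-\}$. ∎

### B.3 Proof of Lemma 3

**Step 1: The Puzzles.** We have $w\ge c\sqrt p$. Each Gaussian matrix has norm at most $3$, except with probability $2e^{-w/2}$.

Given $x_{i-1}$, the entries of $x_i$ are independent $\mathcal N(0,\|x_{i-1}\|^2/w)$. So $\|x_i\|^2/w=1+O(w^{-1/4})$ and $\|x_i\|_\infty\le\log p$, except with probability $e^{-c\log^2p}$. The same holds for $x_i'$.

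Given $x_r$ and $x_r'$, the number $x_r'^\top E_{j\iota}x_r/w$ is Gaussian. Its mean is $\kappa_{j\iota}\|x_r\|^2\|x_r'\|^2/w^2$ and its variance is $\|x_r\|^2\|x_r'\|^2/w^3$. A union bound over $p^{O(1)}$ events shows that all puzzles are good with probability $1-o(1)$.

**Step 2: The Norm.** Averaging (5) over the signs writes $F$ as $\mathbb E_\omega\Phi(\mathbf A(\omega);y)$. The matrices for $\mathcal W$ and $\mathcal L_{\mathsf t}$ have norm at most $3$. The matrix for $\beta\mathcal G_{\mathsf t}$ has norm at most $40\lambda^{r+1}$. The bonus satisfies

$$\beta|\mathcal B|\le2\alpha^2k^{4d}2^D\le2k^{4d}p^{-\gamma/4}\le1.$$

Hence $\|\mathbf A(\omega)\|\le40$.

**Step 3: The Mask.** A table has $e^{O(Dk)}$ entries. With probability $1-o(1)$, every entry of $\sum_tZ_t$ is at most $p\sqrt{T+1}$ in absolute value. By Lemma 2(a),

$$\sum_{\mathfrak m}|\mathfrak m(\omega)|\le(1+6kR)^D(1+8kR)=e^{O(\log^2p)}.$$

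By Lemma 1, the mask has an observable of norm at most $\sigma e^{O(\log^2p)}$. For large $p$ this is at most $\min\{C_*,\epsilon/\sqrt p\}$. So $f\in\mathcal F_p$, and by (2) the gradient of the mask has norm at most $\epsilon$. ∎

### B.4 Proof of Lemma 5

Strengthen each measurement so that it reveals the contribution of every matrix separately. After orthonormalizing and padding, each matrix is tested against exactly $n$ adaptively chosen Frobenius-orthonormal matrices. Let $\mathbb P_0$ be the law under which each $E_{j\iota}$ is replaced by $E^0_{j\iota}$.

**Step 1: The Posterior.** Under $\mathbb P_0$, the answers are independent $\mathcal N(0,1/w)$ variables. Given the transcript, the matrices are independent and $M_i=\tilde M_i+M_i^\perp$. Here $\tilde M_i$ is the known projection onto the tests, and $M_i^\perp$ is centered Gaussian with covariance at most $I/w$.

We have $w\|\tilde M_i\|_F^2\sim\chi^2_n$. So, except with probability $2re^{-cn}$, all $2r$ chain matrices satisfy $\|\tilde M_i\|^2\le2n/w\le w^{-1/r}$. Fix such a transcript.

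**Step 2: Decay Along the Product.** Let $\Sigma_i$ be the conditional expectation of $x_ix_i^\top$. Then

$$\Sigma_i\preceq\tilde M_i\Sigma_{i-1}\tilde M_i^\top+\frac{\operatorname{tr}\Sigma_{i-1}}wI.$$

Hence $\operatorname{tr}\Sigma_i\le2^iw$ and $\|\Sigma_i\|\le w^{-1/r}\|\Sigma_{i-1}\|+2^{i-1}$. Starting from $\|\Sigma_0\|=w$, we get $\|\Sigma_r\|\le2^r$. The primed chain is conditionally independent and obeys the same bound. For every test $A$,

$$\mathbb E_0\big[(x_r'^\top Ax_r)^2\mid\text{transcript}\big]=\operatorname{tr}(A\Sigma_rA^\top\Sigma_r')\le4^r.$$

**Step 3: A Tail Bound.** Let $\Xi=w^{-1}\sum_A(x_r'^\top Ax_r)^2$, summed over the $3kn$ tests of the matrices $E_{j\iota}$.

Gaussian hypercontractivity [14, Theorem 5.10] states that $\|P\|_q\le(q-1)^{l/2}\|P\|_2$ for $q\ge2$ and any polynomial $P$ of degree at most $l$ in Gaussian variables. Apply it conditionally, with $l=2r$ and $q=2k$:

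$$\|\Xi\|_k\le\frac{3kn}w(2k)^{2r}4^r\le k^{O(1)}w^{-1/r}\le e^{-1}.$$

Therefore $\mathbb P_0(\Xi>1)\le e^{-k}+2re^{-cn}$.

**Step 4: Change of Measure.** Condition on $a$ and all the $M_i,M_i'$. The true law differs from $\mathbb P_0$ by predictable shifts of Gaussian means. Measured in standard deviations, their squares sum to $\Xi$. Stop just before the running sum would exceed $1$.

The squared likelihood ratio of the stopped transcript is an exponential martingale times a factor of at most $e$. Its $\mathbb P_0$-mean is thus at most $e$. Let $\mathcal E$ be the event that the run is stopped or its list contains $a$. Under $\mathbb P_0$, the list of the unstopped run is independent of $a$. By Cauchy–Schwarz,

$$\mathbb P(\mathcal E)^2\le e\,\mathbb P_0(\mathcal E)\le e\big(J^{-1/2}+e^{-k}+2re^{-cn}\big).$$

Since $n\ge k$ for large $p$, the lemma follows. ∎

## C Technical Proof of Lemma 4

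We first control the puzzle features and then turn to the locks.

### C.1 The Relay

**Lemma 6.** *Let $b,x\in\mathbb R$. At any $(u,u')$, put $s=(\sin^2u+\sin^2u')^{1/2}$ and $\varrho=\|\nabla(V+b\xi)\|$. Then*

$$s\le2(\varrho+|b|),\qquad|\zeta-x|\le C\big(\varrho+|b-x|+x^2\big).$$

*Proof.* Write $s_1,c_1$ for the sine and cosine of $u$, and $s_2,c_2$ for those of $u'$. The components of $\nabla(V+b\xi)$ are

$$d_1=-s_1+\tfrac12c_1s_2+bc_1c_2,\qquad d_2=-s_2+\tfrac12s_1c_2-bs_1s_2.$$

The triangle inequality gives $\varrho\ge s/2-|b|$, which is the first claim. Direct expansion gives

$$c_1c_2d_1+(2c_1+\tfrac12c_2)d_2=-\zeta+bc_1^2c_2^2-\tfrac12s_1^2s_2c_2-\tfrac14s_1s_2^2-b(2c_1+\tfrac12c_2)s_1s_2.$$

Hence $|\zeta-b|\le C(\varrho+s^3+|b|s^2)$.

If $\varrho\ge|b|$, then $s\le\min\{\sqrt2,4\varrho\}$, and this bound is at most $C\varrho$. Otherwise $s\le\min\{\sqrt2,4|b|\}$, and it is at most $C(\varrho+\min\{|b|,b^2\})$. Finally, $\min\{|b|,b^2\}\le2|b-x|+4x^2$, as one sees by comparing $|b|$ with $2|x|$. ∎

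### C.2 Reading Out the Key

**Lemma 7.** *Let $\lambda$ be a sufficiently small constant. Under the hypotheses of Lemma 4:*

- *(a) $|\mathcal L_t|\le Ck\beta$ and $|\mathcal R_{t,j\iota}|\le C$ for all $t,j,\iota$.*
- *(b) If $t<T$ and $\mathbb P(\mathsf t=t)\ge1-1/k$, then $|\mathcal R_{t,j\iota}-\kappa_{j\iota}(a_{t+1})|\le\eta/10$ for all $j,\iota$.*

*Proof.* Write $|x|_w=\|x\|/\sqrt w$. In this proof, constants $C$ do not depend on $\lambda$ until it is fixed at the end.

**Step 1: Residuals.** For fixed $z$, the function $\mathbb E\mathcal L_{\mathsf t}$ has the same form as $\mathcal L_t$, with averaged matrices $\bar M_i,\bar M_i'$ of norm at most $3$. Also $\beta\,\mathbb E\mathcal G_{\mathsf t}=\lambda^{r+1}\zeta_r'^\top\bar E\zeta_r/w$ with $\|\bar E\|\le40$.

Put $b_i=\bar M_i\zeta_{i-1}$. Differentiating in the $j$th pair of $y_i$ gives

$$w\lambda^{-i}\nabla_{y_{i,j}}F=\nabla(V+b_{i,j}\xi)(y_{i,j})+\lambda\,\tilde b_{i,j}\nabla\zeta(y_{i,j}).$$

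Here $\tilde b_i=\bar M_{i+1}^\top\xi_{i+1}$ for $i<r$, and $\tilde b_r=\bar E^\top\zeta_r'$. The primed equations are analogous. By (3), the root mean square of the left side over $j$ is at most

$$C\lambda^{-r}\epsilon\sqrt{w/p}\le C\lambda^{-r}K^{-1/2}=o(\alpha).$$

Let $s_i,\varrho_i\in\mathbb R^w$ list the quantities of Lemma 6 in layer $i$. Let $s_*$ be the largest $|s_i|_w$ over both chains. Since $|\xi|,|\zeta|\le3s$, we have $|\varrho_i|_w\le o(\alpha)+C\lambda s_*$.

**Step 2: All Layers Are Small.** Lemma 6 gives $|s_i|_w\le2|\varrho_i|_w+6|\zeta_{i-1}|_w$. Induction from $|\zeta_0|_w=\alpha$ yields $s_*\le C(\alpha+\lambda s_*)$. For small $\lambda$ and large $p$, it follows that

$$s_*\le C\alpha,\qquad|\varrho_i|_w\le C\lambda\alpha.$$

Thus $|\mathcal L_t|\le C\alpha^2$ and $|\mathcal R_{t,j\iota}|\le C$. This gives (a) once $\lambda$ is fixed.

**Step 3: The Layers Compute the Product.** In case (b), $\|\bar M_i-M_{t,i}\|\le6/k$. Let $x_i$ be the vectors of puzzle $t$. Apply Lemma 6 entrywise, with target $\alpha x_i$:

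$$|\zeta_i-\alpha x_i|_w\le C\big(\lambda\alpha+|\zeta_{i-1}-\alpha x_{i-1}|_w+\alpha/k+\alpha^2\log^2p\big).$$

Since $\alpha\log^2p=o(1)$, induction gives $|\zeta_r-\alpha x_r|_w\le C\lambda\alpha$. The same holds for the primed chain. The puzzle is good, so

$$|\mathcal R_{t,j\iota}-\kappa_{j\iota}(a_{t+1})|\le C\lambda+1/\log p.$$

Fix $\lambda$ small enough for Step 2 and for $C\lambda\le\eta/20$. ∎

### C.3 Proof of Lemma 4

At the given point, let $q_v=\mathbb EG_v$ and $\bar q_v=\min\{q_v,1-q_v\}$. The *majority path* turns right at $v$ exactly when $q_v>1/2$. Let $t$ be its leaf, and let $\mu$ be the maximum of $L_v\bar q_v$ along it. We hold this path fixed when differentiating.

**Step 1: Comparison with the Majority Path.** Let $\mathcal P=\beta^{-1}\mathcal L_{\mathsf t}+\mathcal G_{\mathsf t}+\mathcal B$. Let $\mathcal P^*$ be the same quantity with the walk forced along the majority path.

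The walk first leaves that path at $v$ with probability at most $\bar q_v$. When it does, the bonuses of the tier of $v$ and of earlier tiers are unchanged. Later tiers contribute at most $2L_v/k^4$ in absolute value to either quantity. By Lemma 7(a), the other terms are at most $Ck$. Since $L_v\ge k^4$, we get $|\mathcal P-\mathcal P^*|\le CL_v/k^3$ on this event. Summing over the $D\le k$ nodes of the path gives

$$\mathbb E|\mathcal P-\mathcal P^*|\le C\mu/k^2.$$

The features $z$ enter only through the law of $\omega$. Along a unit direction in one cell, each outcome probability has logarithmic derivative at most $\sqrt2$ in absolute value. Hence

$$|\partial\,\mathbb E(\mathcal P-\mathcal P^*)|\le C\mu/k^2.$$

**Step 2: A Directional Inequality.** By (3), $\|\nabla_zF\|\le p^{\gamma/2+o(1)}/K=o(\beta)$.

Take a node $v$ on the path with $q_v<1-1/J$, and take the derivative $\partial$ from Lemma 2(b). No other node in the bonus of $\mathcal P^*$ uses register $\rho(v)$. Therefore

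$$o(1)\ge\frac{\partial F}\beta\ge\frac{cL_v\bar q_v}k+\partial\,\mathbb E\mathcal G_t-\frac{C\mu}{k^2}. \tag{7}$$

At most three terms of $\mathbb E\mathcal G_t$ depend on the chosen cell. So $|\partial\,\mathbb E\mathcal G_t|\le C$.

**Step 3: The Walk Is Almost Deterministic.** Suppose $\mu\ge1$. A maximizing node has $\bar q_v\ge1/L_v>1/J$, so (7) applies to it. It gives $c\mu/k\le C+C\mu/k^2$. In all cases, then, $\mu\le Ck$. The walk leaves the majority path with probability at most $D\mu/k^4\le1/k$.

**Step 4: Only the Last Leaf Is Possible.** Suppose $t<T$. The path turns left at $v=t+1$, so $q_v\le1/2$ and (7) applies. Let $j$ be the cell given by Lemma 2(b). By Lemma 7(b),

$$\partial\,\mathbb E\mathcal G_t=\sum_{\iota\le3}\mathcal R_{t,j\iota}\,\partial e_\iota\ge\partial\phi_{\kappa_j(a_{t+1})}-\frac{3\sqrt2\,\eta}{10}\ge\frac\eta2.$$

Now (7) gives $o(1)\ge\eta/2-C/k$, which is false for large $p$. Hence $t=T$. The path turns right at node $T$, so $q_T>1/2$. ∎

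## D Technical Proof of Theorem 1

Draw $f$ from (6). We condition on the event of Lemma 3 only at the end.

**Step 1: Splitting the Landscape by Stage.** The indicator that the walk reaches a given node or leaf is a product of factors $G_v$ or $1-G_v$ over its ancestors. Expand (5) using these products.

Each resulting term contains at most $D$ factors $G_v$ or $\Gamma_v$, belonging to distinct nodes on distinct registers. These factors are independent given $\omega$. Averaging over the signs therefore turns each term into a monomial with a matrix coefficient.

Let the table $X_t$ collect the terms whose largest node is $t$, and let $X_0$ collect those with no node. Then $F=F_{X_0+\dots+X_T}$. For $t\ge1$, let $P_{t,a}$ be the coordinate projection onto the monomials containing $g_{\rho(t),a}$ or $\bar g_{\rho(t),a}$. Three facts hold.

- (i) $X_t$ is determined by $a_1,\dots,a_t$ and $\mathbf M_0,\dots,\mathbf M_t$, and it is affine in $\mathbf M_t$. Indeed, for $s\ge1$, every term involving $\mathbf M_s$ contains $G_s$.
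- (ii) $X_t=P_{t,a_t}X_t$ for $t\ge1$. For fixed $t$, the projections $P_{t,a}$ are mutually orthogonal.
- (iii) If the puzzles are good, then $\|X_t\|\le p^{O(1)}$. Indeed, the expansion has $4^Dp^{O(1)}=p^{O(1)}$ terms, each with polynomially bounded coefficients.

**Step 2: Phases.** Divide the run into phases $0,1,2,\dots$, ending a phase after an anchor or after its $n$th inner query. We have $n\ge c\min\{K,p\}p^{-\gamma}$. The budgets are $S\le p^{-4\gamma}K$ and $N\le p^{-4\gamma}K\min\{K,p\}$. So the number of phases is at most

$$S+N/n+1\le CKp^{-3\gamma}+1\le T-1.$$

**Step 3: The Real and Delayed Experiments.** Every query to $f$ has the form $\langle A,\sum_t(X_t+\sigma Z_t)\rangle$ for a table $A$ known to the algorithm. Strengthen the oracle so that it reveals all $T+1$ summands.

By Gram–Schmidt, we may assume that the queried tables are orthonormal. This needs no answers from the current anchor, so the anchors remain batches. Given the keys, the puzzles and the past, the answers to a new query $A$ are independent, with laws $\mathcal N(\langle A,X_t\rangle,\sigma^2)$ for $t=0,\dots,T$.

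The *delayed experiment* runs the same algorithm with one change. In phase $s$, the mean of every answer with $t>s$ is replaced by zero.

Let $\Pi_t$ project onto the span of the queries made in phases before $t$. Given the keys and puzzles, the chain rule and (ii) give

$$\mathrm{KL}(\text{delayed}\,\|\,\text{real})=\frac1{2\sigma^2}\sum_{t\ge1}\mathbb E_{\rm del}\|\Pi_tX_t\|^2\le\frac1{2\sigma^2}\sum_{t\ge1}\|X_t\|^2\,\mathbb E_{\rm del}\operatorname{tr}(\Pi_tP_{t,a_t}). \tag{8}$$

**Step 4: Early Queries Miss the Key.** Work in the delayed experiment and fix $t\ge1$. By (ii) and Assumption 2, $\sum_a\operatorname{tr}(\Pi_tP_{t,a})\le Q$. So the list

$$\{a:\operatorname{tr}(\Pi_tP_{t,a})>QJ^{-1/2}\}$$

has at most $\sqrt J$ elements.

This list is determined before the anchor of phase $t-1$, if there is one, is answered. Until then, the answers depend only on fresh noise, on $X_0,\dots,X_{t-2}$, and on at most $n$ inner products with $X_{t-1}$.

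Condition on $a_1,\dots,a_{t-1}$ and $\mathbf M_0,\dots,\mathbf M_{t-2}$. These are independent of $(a_t,\mathbf M_{t-1})$. By (i), the list can now be produced from $n$ adaptive linear measurements of $\mathbf M_{t-1}$. Lemma 5 shows that it contains $a_t$ with probability at most $e^{-ck}$. Averaging over keys and puzzles as well,

$$\mathbb E_{\rm del}\operatorname{tr}(\Pi_tP_{t,a_t})\le Q\big(J^{-1/2}+e^{-ck}\big).$$

**Step 5: The Experiments Are Close.** Multiply (8) by the indicator that all puzzles are good, and take expectations. By (iii) and Step 4, the result is at most

$$p^{O(1)}\sigma^{-2}Qe^{-ck}=\exp\big(O(\log^3p)-c\log^4p\big)=o(1).$$

Some puzzle fails to be good only with probability $o(1)$. By Pinsker's and Jensen's inequalities, the joint laws of keys and output in the two experiments are within $o(1)$ in total variation.

**Step 6: Conclusion.** The run ends by phase $T-2$. By (i), the output of the delayed experiment is independent of $a_T$.

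At any fixed point, Lemma 2(a) shows that at most $6k$ keys would make lock $T$ open with probability above $1/2$. The delayed output therefore has this property with probability at most $6k/J$. By Step 5, the real output has it with probability $o(1)$.

On the event of Lemma 3, Lemma 4 shows that every point with $\|\nabla f\|\le2\epsilon$ has this property. That event has probability $1-o(1)$ and does not depend on the algorithm. Conditioning (6) on it gives the required distribution on $\mathcal F_p$. ∎
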